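# A uniform Gaussian law for structured random dictionaries, and the stability of the basis pursuit when the noise is underestimated

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S=D\alpha_0+Z$, where $D$ has size $N\times L$, $\alpha_0$ is $k$-sparse, and each entry of $Z$ is at most $\varepsilon$ in modulus. Donoho and Elad proved that, for small $k$, the basis pursuit (BP) with entrywise tolerance $\delta\ge\varepsilon$ is stable in $\ell^1$. They left the case $\delta<\varepsilon$ open. We find the asymptotic worst-case error in this case for several structured random dictionaries. For $N$ random rows of the $L$-point Fourier matrix, with unit-norm atoms, $N=o(L)$, $1\le k=o(N/\log^4L)$ and fixed $\delta<\varepsilon$, it equals
$$(1+o(1))\,\frac{N(\varepsilon-\delta)}{\sqrt{\log(L/N)}}$$
with probability tending to one. No complex dictionary with $L$ unit-norm atoms does asymptotically better.

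Behind this lies a central limit theorem that holds for all sufficiently spread vectors at once. It applies to a class of random tight frames with bounded entries and large redundancy, including subsampled flat unitary matrices and randomly masked unions of flat ortho-bases. With high probability, the correlations of *every* such vector with the atoms follow a Gaussian scale mixture. This holds in the bulk and, on a logarithmic scale, in the tails down to probability $(N/L)^{1-\eta}$, for any fixed $\eta>0$.

Among the consequences, the Sidon constant of $N$ random characters of any abelian group of order $L$ is $(1+o(1))\sqrt{N/\log(L/N)}$ with probability tending to one, whenever $N/\log L\to\infty$ and $N/L\to0$.

**Keywords:** Basis pursuit; Bounded noise; Union of ortho-bases; Uniform central limit theorem; Sidon constant

## 1. Introduction

### 1.1. General: sparse representations and bounded noise

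A dictionary is a full-rank matrix $D\in\mathbb F^{N\times L}$ with $N<L$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Its columns are the atoms, and $D$ is *normalized* if they have unit length. Logarithms are natural, and
$$J=L/N,\qquad \beta=2\ \text{ if }\mathbb F=\mathbb R,\qquad \beta=1\ \text{ if }\mathbb F=\mathbb C .$$
We observe $S=D\alpha_0+Z$, with $\|\alpha_0\|_0\le k$ and $\|Z\|_\infty\le\varepsilon$. Rounding errors are the typical example. The BP [2], in the form studied in [1], returns a solution $\hat\alpha$ of
$$(P_1(\delta))\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|S-D\alpha\|_\infty\le\delta .$$
Let $T_k(\varepsilon,\delta)$ be the supremum of $\|\hat\alpha-\alpha_0\|_1$ over all such $\alpha_0$, $Z$ and $\hat\alpha$. In particular, the noise may depend on the dictionary.

### 1.2. Known results on BP

Let $M$ be the largest modulus of an inner product between two distinct atoms.

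**Theorem 1** (Donoho and Elad [1]). *If $D$ is normalized, $k<(1+M)/(2M)$ and $\delta\ge\varepsilon$, then*
$$T_k(\varepsilon,\delta)\le\frac{2k\sqrt N(\varepsilon+\delta)}{1+M-2kM}.$$

The case $\delta<\varepsilon$ is posed as an open problem in [1, Section 2]. Here the BP has to represent part of the noise. The relevant quantity is
$$\kappa(D)=\max_{\|Z\|_\infty\le1}\ \min\{\|\alpha\|_1: D\alpha=Z\}.$$
Bounds on such quantities are called quotient properties [3]. They are well understood when the entries of $D$ are independent.

**Theorem 2** (Litvak et al. [4]; see also [5,6]). *There are absolute constants $c,C$ with the following property. If $D$ has independent uniform entries $\pm N^{-1/2}$ and $J\ge C$, then with probability at least $1-Ce^{-cN}$ every $Z$ has a representation with*
$$\|\alpha\|_1\le C\sqrt N\max\{\|Z\|_\infty,\ \|Z\|_2/\sqrt{\log J}\}.$$

For structured dictionaries, the available estimate uses the smallest singular value [8]. When $DD^*=JI$ it gives $\kappa(D)\le N$, the same bound as for a single ortho-basis.

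### 1.3. Underestimated noise and stability

Regard the rows $X_1,\dots,X_N$ of $\sqrt N D$ as functions on $\{1,\dots,L\}$. Let $\mu$ be the uniform probability measure on this set, and let $\operatorname{av}$ be the corresponding mean. By duality,
$$\kappa(D)=\sqrt N\max_{w\ne0}\frac{\|w\|_1}{\|w\|_*},\qquad \|w\|_*=\max_x\Big|\sum_i w_iX_i(x)\Big|. \tag{1}$$
Stability therefore depends on how flat an adversary can make a combination of the rows. Random coefficients typically produce a Gaussian histogram. We show that, for the following dictionaries, all sufficiently spread coefficients behave like random ones.

**Definition.** A random dictionary is *$K$-admissible* if:

- **(A1)** $|X_i(x)|\le K$ for all $i,x$;
- **(A2)** the $X_i$ are orthonormal in $L^2(\mu)$, that is, $DD^*=JI$;
- **(A3)** for every set $I$ of row indices, every $i\notin I$ and every function $g$ determined by the rows in $I$,
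$$\mathbb E\big[\,|\operatorname{av}(gX_i)|^2\ \big|\ (X_j)_{j\in I}\big]\le\frac{\operatorname{av}|g|^2}{J(N-|I|)} .$$

Condition (A3) is a form of Bessel's inequality. It requires no independence between the atoms. Our conclusions do not depend on the order of the rows, so the rows may be shuffled before (A3) is checked.

### 1.4. This paper's structure

Section 2 proves the uniform Gaussian law. Section 3 derives the stability bound and a matching lower bound for all normalized dictionaries. Section 4 treats unions of ortho-bases, Fourier dictionaries and the matching pursuit. Section 5 discusses earlier work, and Section 6 concludes.

## 2. A uniform Gaussian law

For $w\in\mathbb F^N$ define
$$f_w(x)=\sum_i\operatorname{Re}\big(w_iX_i(x)\big),\qquad s_w(x)=\Big(\sum_i\big(\operatorname{Re}(w_iX_i(x))\big)^2\Big)^{1/2}.$$
By (A1) and (A2),
$$|f_w|\le K\|w\|_1,\qquad \operatorname{av}f_w^2\le\|w\|_2^2,\qquad |s_w-s_{w'}|\le K\|w-w'\|_2,\qquad \|w\|_*\ge\|w\|_2 .$$
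Let $\xi$ be a standard normal variable, with distribution function $\Phi$. For $0<\tau\le1/e$ put $\Lambda_\tau=\sqrt{\log(1/\tau)}$.

**Theorem 3.** *Let $K\ge1$ and $0<\eta\le1/8$. There are $c>0$ and $C\ge1$, depending only on $K$ and $\eta$, such that a $K$-admissible dictionary with $J\ge C$ has the following property with probability at least $1-J^{-c}$.*

*Let $J^{-1+\eta}\le\tau\le1/e$, and let $m\ge C\Lambda_\tau^2+NJ^{-c}$ be an integer. Let $a,v\in\mathbb F^N$ be any disjointly supported vectors with*
$$\|v\|_2=1,\qquad\|v\|_\infty\le m^{-1/2},\qquad\|a\|_0\le m/\eta, \tag{2}$$
*and $\|a\|_2\le\log J$. Put*
$$F(t)=\mu\{f_{a+v}>t\},\qquad G(t)=\operatorname{av}\,\mathbb P_\xi(f_a+s_v\xi>t).$$
*Then for all $|t|\le\log J$,*
$$F(t+\eta\Lambda_\tau)\le\tau^{-\eta}\big(G(t)+7\tau\big),\qquad G(t+\eta\Lambda_\tau)\le\tau^{-\eta}\big(F(t)+7\tau\big). \tag{3}$$

To see what this says, take $a=0$ and a real dictionary with entries $\pm N^{-1/2}$. Then $s_v=1$, and $G$ is the standard normal tail. The choice $\tau=\eta$ gives a central limit theorem. Smaller values of $\tau$ give the Gaussian exponent in the tails, down to probability almost $1/J$. One event serves all $v$, so $v$ may be chosen after the dictionary has been drawn. The vector $a$ accommodates a few large coefficients.

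The term $NJ^{-c}$ cannot be omitted. For fixed $J$ and $N\to\infty$, a random set of $N$ frequencies in $\mathbb Z_L$ contains arbitrarily long intervals. These carry Rudin–Shapiro polynomials, for which $\|w\|_*\le\sqrt2\|w\|_2$. The same example shows that Theorem 2 is false for Fourier dictionaries of large fixed redundancy. The entrywise noise model of [1] avoids this obstruction, because such short vectors have too small an $\ell^1$ norm to matter in (1).

The proof exposes the rows one at a time and skips each row that is biased against the current test function. The accepted rows obey a martingale central limit theorem. Skipping many rows is so unlikely that a union bound over all coefficient vectors succeeds. The skipped part is then controlled by repeating the procedure on it.

In the proofs $\ell=\log J$, and $J$ is large in terms of $K$ and $\eta$. In this section and the next, $o(1)$ refers to $J\to\infty$ and is uniform in $N$.

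### 2.1. Exposing the rows

**Words.** Fix a set $\Sigma$ of at most $\ell^4$ non-zero scalars, each of modulus at most $J^2/\sqrt N$, with the following rounding property. For each $z$ with $1/(\ell\sqrt N)\le|z|\le J^2/\sqrt N$, some $z'\in\Sigma$ satisfies $|z'|\le|z|$ and $|z-z'|\le|z|/\ell$. It suffices to use $O(\ell^2)$ moduli in geometric progression and $O(\ell)$ phases.

A *word* is a vector $u\in(\Sigma\cup\{0\})^N$ with $\|u\|_2\le1$. Its length is $n=\|u\|_0$. There are at most $(e\ell^4N/n)^n$ words of length $n$. List the support as $i_1,\dots,i_n$ by decreasing modulus, breaking ties by index. Keeping an initial segment gives another word, called a prefix.

Splitting the sum at $j=N/J^4$ gives
$$\sum_j|u_{i_j}|/\sqrt j\le2+\sqrt{1+4\ell}\le\ell. \tag{4}$$
If a set $B$ of positions satisfies $|B\cap[1,j]|\le pj+p'$ for all $j\le n$, summation by parts gives
$$\sum_{j\in B}|u_{i_j}|^2\le p\|u\|_2^2+p'\|u\|_\infty^2. \tag{5}$$
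The same implication holds with both inequalities reversed.

**Tests.** Let $\mathcal T=\{e^{-r}:r\in\mathbb Z,\ 1\le r\le(1-\eta/2)\ell\}$. A *test* consists of a level $\tau\in\mathcal T$, a number $\omega>0$, a set $H$ of row indices, and real functions $h$ and $\sigma\ge2\omega$ computed by a fixed rule from the rows in $H$. Only two values of $\omega$ will occur, both determined by $K$ and $\eta$.

A word $u$ *suits* the test if:

- its support avoids $H$;
- at least $\lfloor N/\ell^2\rfloor$ indices lie outside $H\cup\operatorname{supp}u$;
- $\|u\|_\infty\le\theta/\Lambda_\tau$, where $\theta=\theta(K,\eta,\omega)\le\omega/K$ is fixed in Lemma 1.

Prefixes of a suitable word are suitable.

**The run.** Each point $x$ carries a state $(y,q)$, initially $(h(x),\sigma(x)^2)$. The point is *live* while $q\ge2\omega^2$. Put
$$\psi(y,q)=\tau+\Phi(y/\sqrt q),$$
and let $\Psi$ be the mean of $\psi$ over the current states. At step $j$ let $i=i_j$. Let $g$ equal $\partial_y\psi$ at live points and $0$ elsewhere. We *accept* row $i$ if
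$$|\operatorname{av}(gX_i)|^2\le\frac{J^{-1+\eta/4}}{j}\operatorname{av}g^2. \tag{6}$$
In that case each live point moves to $(y+Y,\,q-Y^2)$, where $Y=\operatorname{Re}(u_iX_i(x))$. Otherwise the row is *rejected* and nothing moves. Since $|Y|\le\omega$, we always have $q\ge\omega^2$.

Write $u'$ for the restriction of $u$ to the accepted rows.

**Lemma 1.** *If $\theta$ is small enough, every run satisfies $\tau^{\eta/8}\le\Psi_{\rm end}/\Psi_{\rm start}\le\tau^{-\eta/8}$.*

**Proof.** Write $\Lambda=\Lambda_\tau$ and $R=\Lambda/\omega$. Implied constants in this proof are absolute. For $1\le p\le6$,
$$|\Phi^{(p)}(z)|=O(\Lambda^p)\,(\tau+\Phi(z)).$$
Indeed, the left side is $O((1+|z|)^{p-1}e^{-z^2/2})$, which settles $z\ge0$. For $-2\Lambda\le z\le0$ use $e^{-z^2/2}=O((1+|z|)\Phi(z))$. For $z<-2\Lambda$ the left side is $O(e^{-z^2/4})=O(\tau)$. Hence $|\partial_y^p\psi|=O(R^p)\psi$ when $q\ge\omega^2$.

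Consider $\phi(\lambda)=\psi(y+\lambda Y,q-\lambda^2Y^2)$ on $[0,1]$, and note that $R|Y|\le1$. The heat equation $\partial_q\psi=\frac12\partial_y^2\psi$ gives $\phi''(0)=0$ and $|\phi'|=O(\phi)$. Thus $\phi=O(\phi(0))$ on $[0,1]$. It also expresses $\phi'''$ as a combination, with bounded coefficients, of $Y^p\partial_y^p\psi$ for $3\le p\le6$. By Taylor's formula,
$$\psi(y+Y,q-Y^2)=\psi+Y\partial_y\psi+O(R^3|Y|^3)\psi .$$

Since $\psi\le2$, we have $\operatorname{av}g^2=O(R^2)\Psi$. Also $J^{-1+\eta/4}\le J^{-\eta/4}\tau\le J^{-\eta/4}\Psi$. By (6), an accepted step therefore multiplies $\Psi$ by $1+e_j$, where
$$|e_j|=O\big(RJ^{-\eta/8}|u_i|/\sqrt j\big)+O\big(R^3K^3|u_i|^3\big).$$
The first terms sum to $o(1)$, by (4) and $\Lambda\le\sqrt\ell$. Each second term is $O((K\theta/\omega)^3)$, and their sum is $O(K^3\theta\Lambda^2/\omega^3)$. For small $\theta$ we get $|e_j|\le1/2$ and $\sum|e_j|\le\eta\Lambda^2/16$. Now use $|\log(1+e_j)|\le2|e_j|$. □

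**Lemma 2.** *Fix a test and a suitable word of length $n$. For $p>0$, the probability of at least $p$ rejections is at most $2^n(J^{-\eta/5}n/N)^p$.*

**Proof.** At step $j$, the function $g$ is determined by the rows in $I=H\cup\{i_1,\dots,i_{j-1}\}$, and $N-|I|\ge N/\ell^2$. By (A3) and Markov's inequality, the conditional probability of rejection is at most
$$\ell^2J^{-\eta/4}j/N\le J^{-\eta/5}n/N .$$
Condition successively, and sum over the sets of $\lceil p\rceil$ steps. □

### 2.2. A uniform upper tail bound

**Lemma 3.** *There is $C_1=C_1(K,\eta)\ge K$ such that, with probability at least $1-2J^{-\eta/10}$,*
$$\mu\{|f_v|>C_1\Lambda_\tau\}\le\tau$$
*for all $\tau\in[J^{-1+\eta},1/e]$ and all $v$ with $\|v\|_2\le1$ and $\|v\|_\infty\le J/\sqrt N$.*

**Proof.** The *plain test* of level $\tau'\in\mathcal T$ has $H=\emptyset$, $\omega=K$, $\sigma=2K$ and $h=-4K\Lambda_{\tau'}$. All points stay live, and $\Psi_{\rm start}\le2\tau'$. At the end, $\psi\ge1/2$ wherever $f_{u'}\ge4K\Lambda_{\tau'}$. Lemma 1 gives
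$$\mu\{f_{u'}\ge4K\Lambda_{\tau'}\}\le4(\tau')^{1-\eta/8}. \tag{7}$$

Put $\rho=\eta/100$. We require that, for every plain test and every suitable word of length $n\ge N/J^5$, at least $\rho n$ rows are accepted. By Lemma 2, this fails for a given $n$ with probability at most
$$\ell\,\big[2e\ell^4(N/n)^\rho J^{-\eta(1-\rho)/5}\big]^n\le J^{-\eta n/10}.$$
These bounds sum to at most $2J^{-\eta/10}$. Assume from now on that the requirement holds.

Chebyshev's inequality proves the lemma when $\tau$ exceeds any given constant, so we may assume that $\tau$ is small in terms of $\eta$. Choose $\tau'\in\mathcal T$ with $\tau^{1+\eta/3}/e\le\tau'\le\tau^{1+\eta/3}$. Then $\Lambda_{\tau'}\le2\Lambda_\tau$ and $(\tau')^{1-\eta/8}\le\tau^{1+\eta/6}$.

We claim that every unit vector $z$ with $\|z\|_\infty\le J^2/\sqrt N$ splits as $z'+z''$, where
$$\mu\{f_{z'}>C_2\Lambda_\tau\}\le4\tau^{1+\eta/6},\qquad\|z''\|_2^2\le1-\rho/4,\qquad|z''_i|\le|z_i|\ \text{ for all }i. \tag{8}$$
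Here $C_2=\max\{8K,2K/\theta\}$, with the $\theta$ of the plain tests.

If the entries of modulus above $\theta/\Lambda_{\tau'}$ carry at least half the energy, let $z'$ consist of them. Then $\|z'\|_1\le\Lambda_{\tau'}/\theta$, and (8) follows.

Otherwise delete those entries, the entries below $1/(\ell\sqrt N)$, and the $\lfloor N/\ell^2\rfloor$ smallest entries. Round the rest into $\Sigma$. The resulting word $u$ suits the plain test of level $\tau'$, and $\|u\|_2^2\ge1/2-o(1)$. Among its first $j$ rows, at least $\rho(j-N/J^5)$ are accepted. The reversed form of (5) gives
$$\|u'\|_2^2\ge\rho\,(\|u\|_2^2-1/J)\ge\rho/3 .$$
Then $z'=u'$ satisfies (8), by (7) and the rounding property.

Apply (8), after normalization, to $v$ and then to each successive remainder. Stop when the remainder has norm at most $\sqrt\tau/2$. Until then the normalized remainder has entries at most $2J/\sqrt{\tau N}\le J^2/\sqrt N$, so (8) applies.

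There are $O(\Lambda_\tau^2/\rho)$ rounds, and the norms of the vectors being split sum to at most $8/\rho$. By Chebyshev's inequality, the last remainder contributes more than $1$ on a set of measure at most $\tau/4$. Hence
$$\mu\{f_v>(8C_2/\rho+1)\Lambda_\tau\}\le\tau/4+O(\Lambda_\tau^2/\rho)\,\tau^{1+\eta/6}\le\tau/2 .$$
The same bound holds for $-v$. □

### 2.3. Proof of Theorem 3

Fix
$$\omega=\frac{\eta^2}{2000K},\qquad\gamma=\Big(\frac{\omega}{4C_1}\Big)^2,\qquad c=\frac{\eta^2\gamma}{200},$$
and take $C$ large in terms of these constants.

**Step 1: a small family of tests.** For an integer $m\in[NJ^{-c},N]$, let $\mathcal V_m$ consist of the vectors with at most $m/\eta$ non-zero entries, Euclidean norm at most $\ell$, and real and imaginary parts in $(2\ell\sqrt N)^{-1}\mathbb Z$. Rounding towards zero on this grid changes each entry by at most $1/(\ell\sqrt N)$.

Put $m'=\min\{N,\lfloor m/\eta\rfloor\}\ge m$. Choosing a support of size $m'$ and counting lattice points by volume gives
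$$|\mathcal V_m|\le(eN/m')^{m'}\big(O(\ell^4N/m')\big)^{m'}\le J^{3cm/\eta}.$$

A *test of size $m$* is specified by $a',b\in\mathcal V_m$, a number $t'\in\ell^{-1}\mathbb Z\cap[-2\ell,2\ell]$ and a level in $\mathcal T$. It uses the $\omega$ above, and
$$H=\operatorname{supp}a'\cup\operatorname{supp}b,\qquad h=f_{a'}-t',\qquad\sigma=s_b+5\omega .$$
There are at most $J^{7cm/\eta}$ such tests.

We require that, for every $m$, every test of size $m$ and every suitable word of length $n\ge m/2$, at most $\gamma n$ rows are rejected. By Lemma 2, this fails for a given $n$ with probability at most
$$2n\,J^{14cn/\eta}\,(4e\ell^4J^c)^n\,J^{-\eta\gamma n/5}\le J^{-\eta\gamma n/10}.$$
So this requirement and the conclusion of Lemma 3 hold together with probability at least $1-J^{-c}$.

Fix such a dictionary, and let $\tau,m,a,v,t$ be as in the theorem. Write $\Lambda=\Lambda_\tau$. By (2), $m\le\|v\|_0\le N$.

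**Step 2: predicting the variance from a few rows.** Draw $r=\lceil K^4\omega^{-4}\Lambda^2\rceil$ indices independently, choosing $i$ with probability $|v_i|^2$. For large $C$ we have $r\le\gamma m$. If $i$ is drawn $r_i>0$ times, put $b^0_i=\sqrt{r_i/r}\,v_i/|v_i|$. Let the other entries of $b^0$ vanish, so that $\|b^0\|_2=1$.

For each $x$, the number $s_{b^0}(x)^2$ is a mean of $r$ independent variables in $[0,K^2]$, with expectation $s_v(x)^2$. By Hoeffding's inequality it deviates by more than $\omega^2$ with probability at most $2\tau^2\le\tau$. Hence, for some draw, $|s_{b^0}-s_v|\le\omega$ outside a set of measure $\tau$. Round this $b^0$ to $b\in\mathcal V_m$. Then
$$|s_b-s_v|\le2\omega\quad\text{outside a set of measure at most }\tau. \tag{9}$$

Round $a$ to $a'\in\mathcal V_m$. Choose a grid point $t'\in[t+\eta\Lambda/4,\ t+3\eta\Lambda/4]$, and take the level $\bar\tau=e^{-\lceil\Lambda^2\rceil}\in[\tau^2,\tau]$. These choices specify a test of size $m$.

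**Step 3: the accepted part is close to $v$.** We have $|H|\le2m/\eta$ and $N-|H|\ge\|v\|_0-r\ge m/2$. Thus $N-|H|\ge\eta N/5$.

Delete from $v$ its entries in $H$, its entries below $1/(\ell\sqrt N)$, and its $\lfloor N/\ell^2\rfloor$ smallest entries outside $H$. Round the rest into $\Sigma$. For large $C$ the resulting word $u$ suits the test, and
$$\|v-u\|_2^2\le r/m+o(1)\le2\gamma .$$
In particular $\|u\|_2^2\ge1/2$, so $u$ has length at least $m/2$.

Step 1, applied to prefixes, bounds the number of rejections in the first $j$ steps by $\gamma(j+m)$. By (5), $\|u-u'\|_2^2\le2\gamma$. Therefore
$$\|v-u'\|_2\le3\sqrt\gamma,\qquad|s_{u'}-s_v|\le\omega\ \text{ everywhere}. \tag{10}$$
Both $a-a'$ and $a+v-a'-u'$ have norm at most $4\sqrt\gamma$ and entries at most $J^{c/2}/\sqrt N$. By Lemma 3, each of the inequalities
$$|f_a-f_{a'}|\le\omega\Lambda,\qquad|f_{a+v}-f_{a'+u'}|\le\omega\Lambda \tag{11}$$
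holds outside a set of measure at most $\tau$.

**Step 4: comparing the two ends of the run.** At a point where (9) holds, (10) gives $2\omega\le\sigma-s_{u'}\le8\omega$. Hence
$$4\omega^2\le\sigma^2-s_{u'}^2\le24K\omega .$$
Such a point stays live. It ends at $y_{\rm end}=f_{a'+u'}-t'$, with $q_{\rm end}\le24K\omega$.

Let $x$ have law $\mu$, independently of $\xi$, and set
$$U_0=f_{a'}+\sigma\xi,\qquad U_1=y_{\rm end}+t'+\sqrt{q_{\rm end}}\,\xi .$$
Then $\Psi_{\rm start}=\bar\tau+\mathbb P(U_0>t')$ and $\Psi_{\rm end}=\bar\tau+\mathbb P(U_1>t')$. By Lemma 1, their ratio lies between $\tau^{\eta/4}$ and $\tau^{-\eta/4}$.

Now use (9), (11) and $\mathbb P(|\xi|>2\Lambda)\le\tau$. Each of the bounds
$$|U_0-(f_a+s_v\xi)|\le15\omega\Lambda\le\eta\Lambda/4,\qquad|U_1-f_{a+v}|\le11\sqrt{K\omega}\,\Lambda\le\eta\Lambda/4$$
fails with probability at most $3\tau$. By the choice of $t'$,
$$F(t+\eta\Lambda)\le\Psi_{\rm end}+3\tau\le\tau^{-\eta/4}\big(G(t)+4\tau\big)+3\tau .$$
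This proves the first inequality in (3). Exchanging $U_0$ and $U_1$ proves the second. □

## 3. New stability result

Put $\kappa_0=N/\sqrt{\beta\log J}$.

**Theorem 4.** *Let $K\ge1$ and $0<\eta<1$. There are $c,C>0$, depending only on $K$ and $\eta$, such that the following holds whenever $J\ge C$.*

*(a) Every normalized dictionary satisfies $\kappa(D)\ge(1-\eta)\kappa_0$ and, for every $k$,*
$$T_k(\varepsilon,\delta)\ge(1-\eta)\kappa_0\,(\varepsilon-\delta)_+ .$$

*(b) If $D$ is $K$-admissible and $N\ge C\log^2J$, then $\kappa(D)\le(1+\eta)\kappa_0$ with probability at least $1-J^{-c}$. On this event, if $D$ is normalized and $k<(1+M)/(2M)$, then for all $\varepsilon,\delta\ge0$,*
$$T_k(\varepsilon,\delta)\le\frac{(1+\eta)(1+M)\kappa_0(\varepsilon-\delta)_++2k\sqrt N(\varepsilon+\delta)}{1+M-2kM}. \tag{12}$$

For $\delta\ge\varepsilon$, the bound (12) is exactly Theorem 1. For $\delta<\varepsilon$ the permitted sparsity is unchanged, and one new term appears. By (a), no choice of normalized dictionary can reduce the factor $\kappa_0$ in that term. The theorem also covers a large fixed $J$ with $N\to\infty$.

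We first extract from Theorem 3 a lower bound on peaks.

**Lemma 4.** *On the event of Theorem 3, let $\tau$ and $m$ be as there, with $\Lambda_\tau$ larger than a constant depending on $K$ and $\eta$. All disjointly supported $a,v$ satisfying (2) obey*
$$\|a+v\|_*\ge(1-3\eta)\sqrt\beta\,\Lambda_\tau .$$

**Proof.** If $\|a\|_2>\ell$, use $\|a+v\|_*\ge\|a\|_2$. Otherwise (3) applies.

In the real case $\operatorname{av}s_v^2=1$. In the complex case $\operatorname{av}(s_v^2+s_{\mathrm iv}^2)=1$. After multiplying $a+v$ by $\mathrm i$ if necessary, we have $\operatorname{av}s_v^2\ge\beta/2$ in both cases.

Thus $s_v^2\ge(1-\eta)\beta/2$ on a set of measure at least $\eta/(2K^2)$. After a change of sign, $f_a\ge0$ on at least half of this set. For $t_1=(1-2\eta)\sqrt\beta\Lambda_\tau$ and large $\Lambda_\tau$,
$$G(t_1)\ge\frac\eta{4K^2}\,\Phi\big(-\sqrt{2(1-2\eta)}\,\Lambda_\tau\big)>7\tau^{1-\eta}.$$
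By (3), $F(t_1-\eta\Lambda_\tau)>0$. □

**Proof of Theorem 4.** We may assume $\eta\le1/8$.

*The upper bound on $\kappa$.* Work on the event of Theorem 3, with its constants $c,C$. Arrange the entries of $w$ by decreasing modulus, padded with zeros, and put
$$E_r=\sum_{j>r}|w_j|^2,\qquad Q_r(w)=\sum_{j\le r}|w_j|+\sqrt{rE_r},\qquad r_0=4\lceil C\ell+NJ^{-c}\rceil .$$
Let $r$ be the first of $r_0,2r_0,4r_0,\dots$ with $E_{2r}\ge E_r/4$. At each earlier doubling the energy fell by a factor of at least four. Hence
$$\sum_{j\le2r}|w_j|\le\sum_{j\le r_0}|w_j|+\sum_{p\ge0}2^{-p/2}\sqrt{r_0E_{r_0}}\le4Q_{r_0}(w).$$

Moreover $|w_{2r+1}|^2\le E_r/r\le4E_{2r}/r$. If $E_{2r}>0$, write $w/\sqrt{E_{2r}}=a+v$, where $a$ contains the first $2r$ entries. Lemma 4 applies with $m=r/4$ and $\tau=J^{-1+\eta}$. It gives $\|w\|_*\ge(1-4\eta)\sqrt{\beta\ell E_{2r}}$. Since $\sum_{j>2r}|w_j|\le\sqrt{NE_{2r}}$,
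$$\|w\|_1\le4Q_{r_0}(w)+\frac1{1-4\eta}\sqrt{\frac N{\beta\ell}}\;\|w\|_* . \tag{13}$$

Finally, $4Q_{r_0}(w)\le8\sqrt{r_0}\,\|w\|_*$. When $J$ and $N/\ell^2$ are large, $8\sqrt{r_0}\le\eta\sqrt{N/(\beta\ell)}$. By (1), $\kappa(D)\le(1+9\eta)\kappa_0$. Replace $\eta$ by $\eta/9$.

*The lower bound on $\kappa$.* Suppose $\kappa(D)<(1-\eta)\kappa_0$, and put $\lambda=(1+\eta)\sqrt{\beta\ell}$. Let $\mathcal A$ consist of the atoms multiplied by $\pm1$ in the real case, or by the $\lceil\ell\rceil$-th roots of unity in the complex case.

If all entries of $Z$ have modulus one, then $\lambda Z/N$ has a representation of $\ell^1$ norm at most $1-\eta^2$. For large $J$ it is therefore a convex combination of elements of $\mathcal A$. Draw $n=\lceil N/\ell^2\rceil$ independent elements according to this combination, and let $y$ be their sum. Then
$$\mathbb E\operatorname{Re}\langle Z,y\rangle=n\lambda,\qquad\mathbb E\|y\|_2^2=n+n(n-1)\lambda^2/N=(1+o(1))n .$$
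So for each such $Z$, some sum $y$ of $n$ elements of $\mathcal A$ satisfies
$$W(Z,y):=\frac{2\lambda}\beta\operatorname{Re}\langle Z,y\rangle-\frac{\lambda^2}\beta\|y\|_2^2\ \ge\ \big((1+\eta)^2-o(1)\big)n\ell .$$

Now let $Z$ have independent uniform signs, or uniform phases in the complex case. The standard bound $\mathbb Ee^{\operatorname{Re}\langle Z,z\rangle}\le e^{\beta\|z\|_2^2/4}$ gives $\mathbb Ee^{W(Z,y)}\le1$ for each fixed $y$. The number of possible sums must therefore be at least $\exp(((1+\eta)^2-o(1))n\ell)$. But it is at most
$$\binom{|\mathcal A|+n}{n}\le\big(e(1+2\ell^3J)\big)^n=e^{(1+o(1))n\ell},$$
a contradiction.

*From $\kappa$ to the BP error.* Take $\alpha_0=0$, and let $Z$ be $\varepsilon$ times a maximizer in the definition of $\kappa(D)$. The residual $Z-D\hat\alpha$ can be represented at cost at most $\delta\kappa(D)$. Thus $\varepsilon\kappa(D)\le\|\hat\alpha\|_1+\delta\kappa(D)$, which completes (a).

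For the upper bound, suppose that for some $\nu_1<1/2$ and $\nu_2$,
$$\|z_I\|_1\le\nu_1\|z\|_1+\nu_2\|Dz\|_\infty\qquad\text{for all }z\in\mathbb F^L,\ |I|\le k. \tag{14}$$
If $\delta\ge\varepsilon$, then $\alpha_0$ is feasible. Otherwise it becomes feasible after adding a cheapest representation of $(1-\delta/\varepsilon)Z$. In both cases $\|\hat\alpha\|_1\le\|\alpha_0\|_1+\kappa(D)(\varepsilon-\delta)_+$.

For $z=\hat\alpha-\alpha_0$ and $I=\operatorname{supp}\alpha_0$, this implies $\|z\|_1-2\|z_I\|_1\le\kappa(D)(\varepsilon-\delta)_+$. Since $\|Dz\|_\infty\le\varepsilon+\delta$,
$$T_k(\varepsilon,\delta)\le\frac{\kappa(D)(\varepsilon-\delta)_++2\nu_2(\varepsilon+\delta)}{1-2\nu_1}. \tag{15}$$
As in [1], the inner product of $Dz$ with the $j$-th atom gives $(1+M)|z_j|\le M\|z\|_1+\sqrt N\|Dz\|_\infty$. So (14) holds with $\nu_1=kM/(1+M)$ and $\nu_2=k\sqrt N/(1+M)$. This proves (12). □

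## 4. Special cases of interest

Asymptotic equalities for random quantities in this section hold in probability.

### 4.1. Union of ortho-bases

**Theorem 5.** *Fix $K$ and $0\le\delta<\varepsilon$. Let $B_1,\dots,B_J$ be any $N\times N$ unitary matrices over $\mathbb F$ with entries of modulus at most $K/\sqrt N$. Let*
$$D=[\Delta_1B_1,\dots,\Delta_JB_J],$$
*where the $\Delta_j$ are diagonal matrices of independent uniform signs. After a random shuffle of the rows, $D$ is $K$-admissible. If $J\to\infty$, $N/\log^2J\to\infty$ and $k=o(\sqrt{N/\log L})$, then*
$$T_k(\varepsilon,\delta)=(1+o(1))\frac{N(\varepsilon-\delta)}{\sqrt{\beta\log J}} .$$

The $B_j$ may all be the same fast transform. The gain of $\sqrt{\beta\log J}$ cannot be deduced from incoherence. For an odd prime $N>J$, consider the $J$ chirp bases with atoms $N^{-1/2}e^{2\pi\mathrm i(jx^2+bx)/N}$, $1\le j\le J$. They have the ideal value $M=N^{-1/2}$. Yet the constant unit vector has correlation $N^{-1/2}$ with every atom, so $\kappa=N$ by (1). This is the worst value possible for a union of ortho-bases.

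**Proof.** Conditions (A1) and (A2) are clear. Split a function $g$ into blocks $g_1,\dots,g_J$. Before the shuffle, row $i$ satisfies
$$\mathbb E|\operatorname{av}(gX_i)|^2=\frac N{L^2}\sum_j|(B_jg_j)_i|^2 .$$
These numbers sum over $i$ to $\operatorname{av}|g|^2/J$. After the shuffle, condition on the rows in $I$ and on their original labels. Any other row has fresh signs and a label that is uniform among $N-|I|$ possibilities. This proves (A3).

Hoeffding's inequality gives $M\le4K\sqrt{\log L/N}$ with probability at least $1-2L^{-2}$. Hence $kM\to0$ and $k\sqrt N=o(\kappa_0)$. Apply Theorem 4. □

### 4.2. Fourier dictionaries

Draw $N$ members, without replacement, from an orthonormal basis of $L^2(\mu)$ bounded by $K$. The resulting dictionary is $K$-admissible. Indeed, Bessel's inequality bounds the expectation in (A3) by $\operatorname{av}|g|^2/(L-|I|)$, and $L-|I|\ge J(N-|I|)$.

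In particular, let $\Omega$ be a uniformly random set of $N$ characters of an abelian group $\Gamma$ of order $L$, and let $\mathbb F=\mathbb C$. The dictionary is normalized and $1$-admissible. The *Sidon constant* of $\Omega$ is
$$\operatorname{Sid}(\Omega)=\max_{w\neq 0}\frac{\sum_{\chi\in\Omega}|w_\chi|}{\big\|\sum_{\chi\in\Omega}w_\chi\chi\big\|_\infty}=\frac{\kappa(D)}{\sqrt N}.$$

**Theorem 6.** *Suppose $N\to\infty$ and $N/L\to0$.*

*(a) If $\Gamma=\mathbb Z_L$, all polynomials on $\Omega$ with unimodular coefficients are simultaneously asymptotically normal:*
$$\sup_{|w_\chi|=1}\ \sup_{t}\ \Big|\mu\Big\{\sqrt{2/N}\,\operatorname{Re}\sum_{\chi\in\Omega}w_\chi\chi\le t\Big\}-\Phi(t)\Big|\to0\quad\text{in probability}.$$

*(b) For any $\Gamma$, if $N/\log L\to\infty$, then*
$$\operatorname{Sid}(\Omega)=(1+o(1))\sqrt{\frac N{\log(L/N)}} .$$
*No set of $N$ characters of $\Gamma$ has an asymptotically smaller Sidon constant.*

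*(c) For any $\Gamma$, fixed $0\le\delta<\varepsilon$ and $1\le k=o(N/\log^4L)$,*
$$T_k(\varepsilon,\delta)=(1+o(1))\frac{N(\varepsilon-\delta)}{\sqrt{\log(L/N)}} .$$

The assumption $N/L\to0$ is necessary in (a), because constant coefficients place a share $N/L$ of the energy at a single point. Part (c) reaches far beyond the sparsity permitted by incoherence.

**Proof.** (a) Put $v=w/\sqrt N$. Then $s_v^2=\frac12+\frac12\operatorname{Re}\sum v_\chi^2\chi^2$. Squaring is at most two-to-one on the characters of $\mathbb Z_L$, so $\operatorname{av}(s_v^2-\frac12)^2\le1/(2N)$. With $a=0$, it follows that $G(t)\to\mathbb P(\xi/\sqrt2>t)$ uniformly in $w$ and $t$. Apply Theorem 3 with $m=N$ and $\tau=\eta$, and then let $\eta\to0$.

(b) The lower bound, for every set, is Theorem 4(a). For fixed $\eta$, the upper bound is Theorem 4(b) when $N\ge C\log^2J$. Appendix A treats the remaining range.

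(c) We use the following consequence of [9, Theorems 12.31 and 6.13]. Let $D'$ consist of $N$ characters drawn independently, with replacement, and divided by $\sqrt N$. There are absolute constants $c',C'$ such that, for $s=\lfloor c'N/\log^4L\rfloor$ and with probability tending to one,
$$\|z_I\|_2\le s^{-1/2}\|z\|_1+C'\|D'z\|_2\qquad\text{for all }z\text{ and }|I|\le s .$$
Complete the distinct characters drawn to a uniformly random $N$-set $\Omega$. Then $\|D'z\|_2\le\sqrt N\|Dz\|_\infty$. Thus (14) holds with $\nu_1=\sqrt{k/s}\to0$ and $\nu_2=C'\sqrt{kN}=o(\kappa_0)$. Combine (15) with Theorem 4. □

### 4.3. Matching pursuit on arbitrary signals

A dictionary that represents all bounded noise cheaply can also be used for compression. Recall that each step of the matching pursuit [22] subtracts from the residual its projection on the best correlated atom.

**Theorem 7.** *Let $K\ge1$ and $0<\eta<1$. There are $c,C>0$ with the following property. Let $D$ be normalized and $K$-admissible, with $J\ge C$ and $N\ge C\log^2J$. With probability at least $1-J^{-c}$, for every signal $S$ and every $k$, the residual $S_k$ after $k$ steps of the matching pursuit in $[I,D]$ satisfies*
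$$\|S_k\|_2^2\le J^{-(1-\eta)\beta k/N}\|S\|_2^2 .$$

For $k\sim RN/\log J$ with $R$ fixed, the factor approaches $e^{-\beta R}$ as $\eta\to0$. This is Shannon's Gaussian distortion-rate function, and the usual counting argument (cf. [20]) shows that no dictionary of the same size does asymptotically better. There are only $e^{(R+o(1))N}$ supports of size $k$. A random unit vector lies within a fixed squared distance $d<1$ of a given $k$-dimensional subspace with probability at most $d^{N/\beta}e^{o(N)}$.

**Proof.** Let $v$ be the complex conjugate of the normalized residual. If $\|v\|_\infty^2\ge\beta\ell/N$, a column of $I$ removes at least the share $\beta\ell/N$ of the energy. Otherwise apply Lemma 4 with parameter $\eta/8$, $a=0$, $m=\lfloor N/(\beta\ell)\rfloor$ and $\tau=J^{-1+\eta/8}$. It gives $\|v\|_*^2\ge(1-\eta)\beta\ell$. In both cases the step multiplies the energy by at most $1-(1-\eta)\beta\ell/N$. □

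## 5. Relation to existing work

The problem, the norms and the incoherence estimate come from Donoho and Elad [1]. The use of a quotient property to handle unknown noise is due to Wojtaszczyk [3]. Brugiapaglia and Adcock [8] extended it to underestimated tolerances, and (15) is the entrywise form of their argument.

The quotient theorems in [3–7] rely on independent columns and are stated up to constant factors. For subsampled unitary matrices, [8] obtains the singular value bound of Section 1.2 and shows that its order cannot be improved for Euclidean noise. Theorem 4 gives the asymptotic value for entrywise noise, with dependent columns and arbitrarily slowly growing redundancy. Theorem 3 goes beyond a bound on the maximum: it describes the whole distribution of the correlations, from both sides.

Salem and Zygmund [10] proved a central limit theorem for trigonometric sums with random signs. Berkes [11] proved one for random frequencies with slowly growing gaps and fixed coefficients. In Theorem 6(a) the coefficients may depend on the frequencies.

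Bourgain [12] and Talagrand [13] proved norm comparisons that hold uniformly over the span of a random subsystem. Their balance between the entropy of the coefficients and the randomness of the selection underlies our union bounds. Li, Queffélec and Rodríguez-Piazza [14] studied Sidon-type inequalities for random sets of integers. For $\Gamma=\mathbb Z_2^n$ and coefficients $\pm1$, peak bounds are covering radius bounds, and Cohen's doubling argument [15] is available. It uses a chain of subgroups, which a general group need not have.

Several ingredients are classical:

- Lemma 1 adapts Lindeberg's method for martingales (see [21]).
- The sampling in Sections 2.3 and 3 is Maurey's empirical method.
- The order of magnitude in Theorem 4(a) follows from the volume bounds of Carl and Pajor [16] and Gluskin [17].
- Appendix A uses the standard Riesz product for quasi-independent sets (see [14] for references).

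Greedy compression at the Gaussian rate was previously obtained with Gaussian designs [18] and with random rotations [19]. Theorem 7 obtains this decay with subsampled or masked fast transforms, for all signals at once.

To our knowledge, the rejection procedure, its recursive use in Lemma 3, the uniform law, and the asymptotic formulas in Theorems 5 and 6 are new.

## 6. Conclusions

In an admissible dictionary of large redundancy, with high probability, all sufficiently spread vectors correlate with the atoms as random vectors do. This determines the asymptotic cost of underestimating bounded noise in the BP, and shows that random Fourier dictionaries and masked unions of flat ortho-bases are optimal in this respect.

The formulas become exact only as $J\to\infty$, and they concern the $\ell^1$ error. We have not determined the constant for a fixed small $J$, nor given a deterministic incoherent dictionary that attains $\kappa_0$.

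## Appendix A. Theorem 6(b) for small sets

Fix $\eta$, and suppose that $N=O(\ell^2)$ and $n:=N/\ell\to\infty$. Then $r_0=O(\ell)$ in (13). Put $r=\lfloor\ell/\sqrt n\rfloor$, so that $r\to\infty$ and $r=o(\ell)$. We show that, with probability tending to one,
$$Q_r(w)=O(\|w\|_*)\quad\text{uniformly in }w. \tag{16}$$
This suffices. Indeed,
$$Q_{r_0}(w)\le2\sqrt{r_0/r}\;Q_r(w)=O(n^{1/4})\|w\|_*,$$
whereas the main term in (13) has order $n^{1/2}\|w\|_*$.

**No short relations.** Consider the non-trivial relations $\prod_iX_i^{e_i}=1$, where $e_i\in\{0,\pm1\}$ and at most $r$ exponents are non-zero. There are at most $(2eN/r)^r\le J^{1/2}$ patterns. Each holds with probability at most $2/L$, as one sees by conditioning on all but one of its characters. With probability tending to one, none holds. Assume this.

**The largest coefficients.** Write $w=a+z$, where $w\ne0$ and $a$ contains the $r$ largest entries. For $j\in\operatorname{supp}a$ put $y_j=\operatorname{Re}(a_jX_j)/|a_j|$. After multiplying $w$ by $\mathrm i$ if necessary,
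$$\sum_j|a_j|\operatorname{av}y_j^2\ge\|a\|_1/2 .$$
The product $\Pi=\prod_j(1+y_j/4)$ has mean one and satisfies $0\le\Pi\le(5/4)^r$.

Expand $\operatorname{av}(\Pi y_j)$ over subsets $I$ of the support. The terms with $|I|\le1$ contribute $\frac14\operatorname{av}y_j^2$. Expansion into characters gives
$$\Big|\operatorname{av}\Big(y_j\prod_{i\in I}y_i\Big)\Big|\le\operatorname{av}\Big(\operatorname{Re}X_j\prod_{i\in I}\operatorname{Re}X_i\Big).$$
The right sides sum over all $I$ to at most one, because $\prod_{i\in\operatorname{supp}a}(1+\operatorname{Re}X_i)$ is a probability density. Hence $\operatorname{av}(\Pi y_j)\ge\frac14\operatorname{av}y_j^2-\frac1{16}$, and so $\operatorname{av}(\Pi f_a)\ge\|a\|_1/16$. Since $f_a\le\|a\|_1$,
$$\mu\{f_a\ge\|a\|_1/32\}\ge\tfrac1{32}(4/5)^r>e^{-r}. \tag{17}$$

**Two cases.** Use Lemma 3 with parameter $1/8$, so that $C_1$ is absolute. Its entrywise hypothesis is automatic, as $J\ge\sqrt N$. It gives $|f_z|\le C_1\sqrt r\|z\|_2$ outside a set of measure $e^{-r}$.

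If $\|a\|_1\ge64C_1\sqrt r\|z\|_2$, then (17) yields $\|w\|_*\ge\|a\|_1/64\ge Q_r(w)/128$.

Otherwise $\|z\|_\infty\le\|a\|_1/r\le64C_1\|z\|_2/\sqrt r$. The pair $a/\|z\|_2$, $z/\|z\|_2$ then satisfies (2) with $m=\lfloor r/(64C_1)^2\rfloor$ and the absolute parameter $\eta'=\frac12(64C_1)^{-2}$. Let $c,C$ be the constants of Theorem 3 for $\eta'$. Since $NJ^{-c}\le1$, Lemma 4 applies with $\Lambda_\tau^2=(m-1)/C$. It gives $\sqrt r\|z\|_2=O(\|w\|_*)$, while $Q_r(w)\le(64C_1+1)\sqrt r\|z\|_2$.

We have used finitely many events, each of probability tending to one and none depending on $w$. This proves (16). □
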